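# A Sharp Worst-Case Computational Limit for Models with Nonignorable Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Linton and Zhang (2018) estimate a mean under nonignorable nonresponse by GMM, and recommend the method as easy to compute and free of the curse of dimensionality. This paper determines how far these two properties can hold together as the response model grows. We consider discrete covariates, a binary outcome, a randomized binary instrument, and a correctly specified response probability in $[\underline c,\bar c]$ that is a smooth monotone link of the covariates and their interactions with the outcome. Under a dimension-free identification condition, GMM with $K$ moments and $N$ observations has mean squared error $O(K/N)$. Suppose the instrument may be irrelevant for a share $w$ of the population. If $\mathrm{NP}\ne\mathrm{RP}$, the best worst-case error attainable in polynomial time tends, as the identification constant decreases, to exactly
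$$w\,\frac{\bar c-\underline c}{2(\bar c+\underline c)}.$$
An estimator that ignores the parametric model attains this value. The result holds for the logit, the probit and every other such link whose reciprocal is not affine. The error can be made arbitrarily small in polynomial time if the reciprocal is affine or the number of interactions is fixed.

## 1 Introduction

Whether a person answers a survey question often depends on the answer. Let $Y$ be the outcome, let $T$ indicate that it is observed, and let $X=(X_1,X_2)$ be fully observed covariates. When $T$ depends on $Y$ given $X$, the mean $\theta_0=\mathbb E[Y]$ is in general only partially identified; see Manski (1989) and, for bounded response probabilities, Aronow and Lee (2013). Two devices are used to restore point identification. One is an instrument $X_2$ that shifts the outcome without affecting response (D'Haultfœuille 2010). The other is a parametric model $\pi(X_1,Y;\gamma)$ for the response probability. Wang, Shao and Kim (2014) combine them, and Morikawa and Kim (2016) derive the efficiency bound under a parametric response model.

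Ai, Linton and Zhang (2018), hereafter ALZ, attain this bound by applying GMM to the restriction $\mathbb E[1-T/\pi\mid X]=0$. They emphasize that their procedure is easily computed and avoids the curse of dimensionality. Their theory fixes the dimension of $\gamma$ and concerns a global minimizer of a criterion that is generally not convex. It is natural to ask whether this estimator, or any other, remains both accurate and computable when the response model contains many covariates.

Computational lower bounds are known for related problems. Zhu (2018) shows that minimizing the GMM criterion of instrumental variable quantile regression is NP-hard. That result concerns optimization on arbitrary data sets, so it does not exclude a good estimator for data drawn from the model. Verchand, Pensia, Haque and Kuditipudi (2026) give evidence of statistical–computational gaps for Gaussian data of which a fraction is subject to arbitrary missingness. Their bounds apply to restricted families of algorithms, and any fixed accuracy remains attainable in polynomial time. Blanc, Koch, Strassle and Tan (2025) derive tradeoffs between time and sample size from NP-hardness in a learning model. We know of no earlier computational lower bound for a correctly specified and strongly identified parametric response model.

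We study a version of the ALZ model that is statistically very favorable. The data are multinomial, so there is no approximation error. Response probabilities are bounded away from zero and one. The parameter is globally identified with a constant that does not depend on the dimension, and the efficiency bound is uniformly bounded.

We show that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator can use the parametric form to reduce the worst-case error, with any polynomial sample size. For a binary outcome and a small enough identification constant, the part of the population in which the instrument is irrelevant contributes essentially its full partial identification error. With a three-valued outcome, the full error can persist even when the instrument shifts the mean at every covariate value. The only exceptional link is that of linear calibration (Deville and Särndal 1992). The lower bounds are worst-case over covariate distributions and require a growing number of covariate–outcome interactions. We show that the latter requirement cannot be removed.

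Section 2 sets out the model. Section 3 gives two upper bounds, Section 4 gives the matching lower bound, and Section 5 studies the number of interactions. Section 6 concludes. All proofs are in the Appendix.

## 2 Basic Framework and Estimation

Fix a nondegenerate compact interval $I$ with rational endpoints and a twice continuously differentiable link $F:I\to(0,1)$ whose derivative does not vanish. We assume that $F$ can be evaluated to $n$ digits in time polynomial in $n$. Denote
$$H=1/F,\qquad \underline c=\min_I F,\qquad \bar c=\max_I F,\qquad \Delta=\frac{\bar c-\underline c}{2(\bar c+\underline c)}.$$
We observe i.i.d. copies of $(X,T,TY)$.

**Assumption 2.1.**

(i) $X_1$ takes distinct values $x_1,\dots,x_M\in\mathbb Q^d$, called strata, which span $\mathbb R^d$ and have positive rational probabilities $p_k$. The instrument $X_2$ is Bernoulli$(1/2)$ and independent of $X_1$. The outcome takes values in $\{0,\frac12,1\}$.

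(ii) $\mathbb P(T=1\mid X,Y)=\pi(X_1,Y;\gamma_0)$, where
$$\pi(x,y;\gamma)=F\big(a^\top x+(2y-1)\,b^\top x\big),\qquad \gamma=(a,b),$$
and $b_j=0$ for $j>m$, with $m\le d$ known.

(iii) $\gamma_0$ is an interior point of the polytope $\Gamma=\{\gamma\in\mathbb R^{d+m}: a^\top x_k\pm b^\top x_k\in I\text{ for all }k\}$.

This is a reparameterization of $F(\alpha^\top x+y\,\beta^\top x)$ with $m$ interactions. We call $a^\top x$ the *level* and $b^\top x$ the *tilt* of stratum $x$. The law of $Y$ given $X$ is unrestricted.

As basis functions we take the $K=2M$ indicators of the cells $\{X_1=x_k,X_2=z\}$. They span all functions of $X$, so the support and smoothness conditions that ALZ use to control approximation error are not needed. Denote
$$q_y(k,z)=\mathbb P(T=1,Y=y\mid X_1=x_k,X_2=z),$$
$$\rho_{kz}(\gamma)=\mathbb E\Big[1-\frac{T}{\pi(X_1,Y;\gamma)}\,\Big|\,x_k,z\Big]=1-\sum_y q_y(k,z)\,H\big(a^\top x_k+(2y-1)b^\top x_k\big),$$
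$$Q(\gamma)=\sum_{k,z}\frac{p_k}{2}\rho_{kz}(\gamma)^2,\qquad \|\gamma\|^2=\sum_kp_k\big\{(a^\top x_k)^2+(b^\top x_k)^2\big\}.$$
ALZ require $\gamma_0$ to be the only zero of $Q$. We impose a stronger, quantitative condition, with $\delta\in(0,1]$.

**Assumption 2.2.** $Q(\gamma)\ge\delta^2\|\gamma-\gamma_0\|^2$ for all $\gamma\in\Gamma$.

We say that the instrument is *relevant* in stratum $k$ if
$$\big|\mathbb E[Y\mid x_k,X_2=1]-\mathbb E[Y\mid x_k,X_2=0]\big|\ge\delta.$$
We use three classes of models, each containing all dimensions $d$:

- $\mathcal P(\delta)$ contains the models satisfying Assumptions 2.1 and 2.2.
- $\mathcal P_2(\delta,w)\subset\mathcal P(\delta)$ requires $Y\in\{0,1\}$ and relevance in strata of total probability at least $1-w$.
- $\mathcal P_3(\delta)\subset\mathcal P(\delta)$ allows all three outcome values and requires relevance in every stratum.

Let $\hat p_{kz}$ and $\hat q_y(k,z)$ be the sample frequencies, with $\hat q_y=0$ in empty cells, and define $\hat\rho_{kz}$ from $\hat q$. Denote
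$$\hat Q(\gamma)=\sum_{k,z}\hat p_{kz}\hat\rho_{kz}(\gamma)^2,\qquad \hat\theta(\gamma)=\frac1N\sum_{i=1}^N\frac{T_iY_i}{\pi(X_{1i},Y_i;\gamma)}.$$
If empty cells are omitted and the parameter space for $\theta$ contains $[0,1/\underline c]$, the first-step GMM estimator of ALZ is
$$\check\gamma\in\arg\min_\Gamma\hat Q,\qquad \check\theta=\hat\theta(\check\gamma).$$

In the lower bounds, an *estimator* is any randomized algorithm that receives the design $\mathcal D=(m,(x_k,p_k)_{k\le M})$ and may draw observations at unit cost. It may depend on $F$, $\delta$ and $w$. It is *polynomial-time* if its running time is bounded by a polynomial in the bit length $|\mathcal D|$. It has *accuracy* $e$ on a class if, under every model in the class, its output is within $e$ of $\theta_0$ with probability at least $2/3$. The hypothesis $\mathrm{NP}\neq\mathrm{RP}$ says that satisfiability has no randomized polynomial-time algorithm.

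## 3 Attainable Accuracy

In the upper bounds, $C$ depends only on $F$. We first show that the problem is statistically easy in every dimension.

**Theorem 1.** *On $\mathcal P(\delta)$, the semiparametric efficiency bound for $\theta_0$ is at most $C/\delta^2$, and*
$$\mathbb E\|\check\gamma-\gamma_0\|^2+\mathbb E(\check\theta-\theta_0)^2\le\frac{CK}{\delta^2N}.$$
*If $H$ is affine, $\check\gamma$ solves a convex quadratic program.*

Next, we consider estimators that use the link only through $\underline c$ and $\bar c$. The simplest is
$$\tilde\theta_L=\frac12+\frac{2}{\underline c+\bar c}\cdot\frac1N\sum_{i=1}^NT_i\Big(Y_i-\frac12\Big).$$
For a binary outcome, the instrument can also be used stratum by stratum. Write $q_y(k)=\frac12\sum_zq_y(k,z)$ and
$$A_k=q_1(k)\{q_0(k,0)-q_0(k,1)\},\qquad B_k=q_0(k,0)q_1(k,1)-q_0(k,1)q_1(k,0).$$
With hats denoting sample versions, set
$$\tilde\theta_k=\begin{cases}\hat A_k/\hat B_k,&|\hat B_k|\ge\underline c^2\delta/2,\\[1mm] \frac12+\{\hat q_1(k)-\hat q_0(k)\}/(\underline c+\bar c),&\text{otherwise.}\end{cases}$$
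Truncate $\tilde\theta_k$ to $[0,1]$, and let $\tilde\theta=\sum_{k,z}\hat p_{kz}\tilde\theta_k$.

**Theorem 2.** *On $\mathcal P(\delta)$, we have $\mathbb E(|\tilde\theta_L-\theta_0|-\Delta)_+^2\le C/N$. On $\mathcal P_2(\delta,w)$,*
$$\mathbb E\big(|\tilde\theta-\theta_0|-w\Delta\big)_+^2\le\frac{CK}{\delta^2N}.$$

The constant $\Delta$ is the largest possible half-width of the identified interval for $\theta_0$ when one knows only that $\underline c\le\pi\le\bar c$. By Theorem 1, the parametric model removes this error if computation is unlimited.

## 4 Computational Lower Bound

The main result shows that neither constant in Theorem 2 can be improved in polynomial time.

**Theorem 3.** *Suppose that $H$ is not affine and $\mathrm{NP}\ne\mathrm{RP}$. For every $w\in(0,1]$ and $\varepsilon\in(0,w\Delta)$ there is $\delta>0$ such that:*

*(i) no polynomial-time estimator has accuracy $w\Delta-\varepsilon$ on $\mathcal P_2(\delta,w)$;*

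*(ii) no polynomial-time estimator has accuracy $\Delta-\varepsilon$ on $\mathcal P_3(\delta)$.*

*Both statements hold already for models with $m=d$, $K\le10d$, and integer covariate vectors whose $\ell_1$ norms are bounded independently of $d$.*

On these models, GMM reaches any fixed accuracy with $O(d)$ observations. The lower bound also applies to confidence intervals, by taking midpoints.

Let $e(\delta,w)$ be the infimum of the accuracies attainable in polynomial time on $\mathcal P_2(\delta,w)$. This class grows as $\delta$ decreases, so Theorems 1–3 give a complete classification of links.

**Corollary 1.** *If $\mathrm{NP}\ne\mathrm{RP}$, then for every $w\in[0,1]$,*
$$\lim_{\delta\downarrow0}e(\delta,w)=\begin{cases}0,&1/F\text{ affine},\\ w\Delta,&\text{otherwise.}\end{cases}$$

For example, take $F(u)=1/(1+e^u)$ on $I=[-2,2]$, so that $\Delta\approx0.38$. Consider a large stratum with level zero, in which about 21% respond and the respondents split evenly between the two outcomes. Its tilt is close to $2$ or to $-2$, and its mean is accordingly about $0.88$ or $0.12$. In our construction, a small remaining part of the population identifies the sign strongly, but finding the sign amounts to solving a satisfiability problem.

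Sign ambiguities of this kind appear in the identification analysis of Miao, Ding and Geng (2016), and a similar ambiguity underlies the NP-hardness of mixed linear regression (Yi, Caramanis and Sanghavi 2014). The main work here is to keep Assumption 2.2 with $\delta$ independent of $d$. We use the smooth and strong probabilistically checkable proofs of Paradise (2021), together with the idea of stability-preserving reductions, which Friggstad, Khodamoradi and Salavatipour (2019) developed for clustering.

The same construction limits tests of the overidentifying restrictions. Note that $Q$ is defined for any law of the observed data.

**Theorem 4.** *Suppose that $H$ is not affine and $\mathrm{NP}\ne\mathrm{RP}$. For every $w\in(0,1]$ there is $\delta>0$ such that no polynomial-time test distinguishes $\mathcal P_2(\delta,w)$ from the observed-data laws with $\min_\Gamma Q\ge\delta^2$, with both error probabilities at most $1/3$.*

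In contrast, Lemma 1 in the Appendix shows that the statistic $\min_\Gamma\hat Q$ solves this testing problem with $O(K/\delta^2)$ observations.

## 5 Number of Interactions

The computational cost is governed by $m$ and not by $d$. To show this, we search over the tilt and profile out the level. Profiling is used in a related model by Shao and Wang (2016), and the search resembles that of Chernozhukov and Hansen (2006).

Extend $H$ to $\mathbb R$ by its tangent lines at the endpoints of $I$. Let $r$ be half the length of $I$. For $h\in(0,1]$, let $\mathcal N$ be an $h$-net of the $m$-dimensional ball $\{b:\|(0,b)\|\le r\}$.

**Step I.** For each $b\in\mathcal N$ and each $k$, let $\hat u_k$ minimize over $u\in I$ the absolute value of
$$\hat g_{k,b}(u)=1-\sum_y\hat q_y(k)\,H\big(u+(2y-1)b^\top x_k\big).$$

**Step II.** Let $\gamma(b)$ minimize over $(a',b')\in\Gamma$ the convex quadratic
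$$\sum_kp_k\big\{(a'^\top x_k-\hat u_k)^2+(b'^\top x_k-b^\top x_k)^2\big\}.$$
Let $\hat\gamma_h$ be the candidate $\gamma(b)$ with the smallest value of $\hat Q$.

**Theorem 5.** *On $\mathcal P(\delta)$,*
$$\mathbb E\{\hat\theta(\hat\gamma_h)-\theta_0\}^2\le C\,(K/N+h^2)/\delta^2.$$
*The estimator can be computed in time $(C/h)^m\,\mathrm{poly}(|\mathcal D|,N,1/h)$.*

For fixed $m$, the choice $h=N^{-1/2}$ gives the bound of Theorem 1 in polynomial time. This covers the usual main-effects model, in which $Y$ interacts only with the intercept. The exponential dependence on $m$ cannot be avoided, at least when $\delta$ is allowed to decrease polynomially.

**Theorem 6.** *Suppose that $H$ is not affine and that the randomized exponential time hypothesis holds. For every $w\in(0,1]$ and $\varepsilon\in(0,w\Delta)$ there is $c>0$ such that no estimator with running time $2^{o(d)}\mathrm{poly}(|\mathcal D|)$ has accuracy $w\Delta-\varepsilon$, for every $d$, on the $d$-dimensional models in $\mathcal P_2(c/\sqrt d,w)$.*

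On these classes, Theorem 5 gives any fixed accuracy in time $2^{O(d\log d)}\mathrm{poly}(|\mathcal D|)$. The exponent is therefore determined up to a factor $\log d$.

## 6 Discussion

The instrument and the parametric response model play different computational roles. With a binary outcome, a relevant instrument identifies the mean of a stratum through two linear equations. The parametric model carries information to the other strata through nonlinear equations. That information can be statistically strong and yet unusable in polynomial time.

Our results do not contradict the fixed-dimensional theorems of ALZ. They show that those theorems have no polynomial-time extension to response models of growing dimension under identification and overlap conditions alone, unless $\mathrm{NP}=\mathrm{RP}$ or the link is exceptional. The obstruction applies equally to likelihood, empirical likelihood and Bayesian procedures.

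The covariate distributions in the proof are specially constructed, and $\delta$, although independent of the dimension, is small. We make no claim about typical designs, such as independent covariates. The upper bounds are proved for discrete covariates only.

## 7 Appendix

### 7.1 Results from Complexity Theory

We use four published results. A formula is *uniquely satisfiable* if it has exactly one satisfying assignment.

**(R1)** (Valiant and Vazirani 1986.) There is a randomized polynomial-time map on CNF formulas that always preserves unsatisfiability and, with at least inverse polynomial probability, sends a satisfiable formula to a uniquely satisfiable one.

**(R2)** (Paradise 2021; smooth, strong and canonical PCPs.) There are constants $L_0,\alpha_0>0$ and a polynomial-time algorithm that turns a CNF formula into a list of Boolean tests, each reading at most $L_0$ bits of a string, with the following properties.

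- Every bit is read by the same number of tests.
- The strings that pass all tests are in bijection with the satisfying assignments.
- Every string fails a fraction of the tests that is at least $\alpha_0$ times its relative Hamming distance from the set of such strings. The distance is one if this set is empty.

**(R3)** (Impagliazzo, Paturi and Zane 2001.) For each $s>0$, a 3-CNF formula in $n$ variables can be written, in time $2^{sn}\mathrm{poly}(n)$, as a disjunction of at most $2^{sn}$ 3-CNF formulas in the same variables, each with at most $C_sn$ clauses.

**(R4)** (Calabro, Impagliazzo, Kabanets and Paturi 2008.) Suppose that, for every $s>0$, 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{sn})$. Then the same is true of all 3-CNF formulas. The *randomized exponential time hypothesis* states that this conclusion is false.

### 7.2 Proofs of the Upper Bounds

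Denote
$$\xi_k^2=\frac12\sum_{z,y}\{\hat q_y(k,z)-q_y(k,z)\}^2,\qquad \xi^2=\sum_kp_k\xi_k^2+\sum_{k,z}\big(\sqrt{\hat p_{kz}}-\sqrt{p_k/2}\big)^2.$$

**Lemma 1.** *Whether or not the response model is correct, $\mathbb E\xi^2\le3K/N$ and $\sup_\Gamma|\hat Q^{1/2}-Q^{1/2}|\le C\xi$. On $\mathcal P(\delta)$, simultaneously for all $\gamma\in\Gamma$,*
$$\|\gamma-\gamma_0\|+|\hat\theta(\gamma)-\theta_0|\le C\{\hat Q(\gamma)^{1/2}+\xi\}/\delta.\tag{1}$$

*Proof.* Given that cell $(k,z)$ contains $n\ge0$ observations, the mean of $\sum_y(\hat q_y-q_y)^2$ is at most $2/(n+1)$. A Binomial$(N,p)$ count satisfies $\mathbb E(n+1)^{-1}\le1/(Np)$. Hence the first sum in $\xi^2$ has mean at most $2K/N$. The second has mean at most $K/N$, because $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$.

Uniformly on $\Gamma$, we have $|\hat\rho_{kz}|\le C$ and $|\hat\rho_{kz}-\rho_{kz}|\le C\xi_k$. The vectors $(\sqrt{\hat p_{kz}}\,\hat\rho_{kz})$ and $(\sqrt{p_k/2}\,\rho_{kz})$ are therefore within Euclidean distance $C\xi$. This proves the second claim.

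Assumption 2.2 now gives $\delta\|\gamma-\gamma_0\|\le\hat Q(\gamma)^{1/2}+C\xi$. Finally,
$$\hat\theta(\gamma)=\sum_{k,z,y}\hat p_{kz}\,y\,\hat q_y(k,z)\,H\big(a^\top x_k+(2y-1)b^\top x_k\big),$$
and $\theta_0$ is the population version of this sum at $\gamma_0$. Since $H$ is Lipschitz and $\sum_{k,z}|\hat p_{kz}-p_k/2|\le2\xi$, we obtain $|\hat\theta(\gamma)-\theta_0|\le C(\xi+\|\gamma-\gamma_0\|)$. ∎

**Proof of Theorem 1.** We have $\hat Q(\check\gamma)^{1/2}\le\hat Q(\gamma_0)^{1/2}\le C\xi$, so (1) gives the risk bound. If $H$ is affine, so is each $\hat\rho_{kz}$, and $\hat Q$ is a convex quadratic.

Let $G(X)$ equal $\nabla\rho_{kz}(\gamma_0)$ on cell $(k,z)$, and let $J=\mathbb E[GG^\top]$. Letting $\gamma\to\gamma_0$ along a direction $v$ in Assumption 2.2 gives $v^\top Jv\ge\delta^2\|v\|^2$. The gradient $g$ of $\gamma\mapsto\mathbb E[TY/\pi(X_1,Y;\gamma)]$ at $\gamma_0$ satisfies $|g^\top v|\le C\|v\|$. Hence $g^\top J^{-1}g\le C/\delta^2$. The moments $G(X)(1-T/\pi)$ and $TY/\pi-\theta$ yield the following influence function for $\theta_0$:
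$$TY/\pi-\theta_0-g^\top J^{-1}G(X)(1-T/\pi).$$
Its variance is at most $C/\delta^2$, and the efficiency bound is no larger. ∎

**Proof of Theorem 2.** The variance of $\tilde\theta_L$ is at most $C/N$, and its absolute bias is
$$\Big|\mathbb E\Big[\Big(\frac{2\pi}{\underline c+\bar c}-1\Big)\Big(Y-\frac12\Big)\Big]\Big|\le\Delta.\tag{2}$$
This proves the first claim.

For the second, fix a stratum $k$. Write $\theta_k=\mathbb E[Y\mid x_k]$, $\mu_z=\mathbb E[Y\mid x_k,z]$ and $\pi_y=\pi(x_k,y;\gamma_0)$. Direct calculation gives
$$B_k=\pi_0\pi_1(\mu_1-\mu_0),\qquad A_k=\theta_kB_k.$$
Also, $|\hat A_k-A_k|+|\hat B_k-B_k|\le C\xi_k$. There are three cases.

- If $|\hat B_k|\ge\underline c^2\delta/2$, then $|\tilde\theta_k-\theta_k|\le|\hat A_k-\theta_k\hat B_k|/|\hat B_k|\le C\xi_k/\delta$.
- If $|\hat B_k|<\underline c^2\delta/2$ and the instrument is relevant, then $|\hat B_k-B_k|\ge\underline c^2\delta/2$. Thus $|\tilde\theta_k-\theta_k|\le1\le C\xi_k/\delta$.
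- In the remaining case, (2) applied within the stratum gives $|\tilde\theta_k-\theta_k|\le\Delta+C\xi_k$.

The last case concerns strata of total probability at most $w$. Averaging with weights $p_k$, and then replacing them by the sample weights at a cost of $2\xi$, gives $|\tilde\theta-\theta_0|\le w\Delta+C\xi/\delta$. Now apply Lemma 1. ∎

**Proof of Theorem 5.** Write $\gamma_0=(a^0,b^0)$. Since $|b^{0\top}x_k|\le r$ for all $k$, some $b\in\mathcal N$ satisfies $\|(0,b-b^0)\|\le h$. Let $g_k$ be the population version of $\hat g_{k,b^0}$. It vanishes at $a^{0\top}x_k\in I$. Its derivative has constant sign and absolute value at least $\underline c\min_I|H'|$. Moreover,
$$\sup_I|\hat g_{k,b}-g_k|\le C\{\xi_k+|(b-b^0)^\top x_k|\}.$$
By the definition of $\hat u_k$, the value $|g_k(\hat u_k)|$ is at most twice this supremum. Hence
$$|\hat u_k-a^{0\top}x_k|\le C\{\xi_k+|(b-b^0)^\top x_k|\}.$$
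Step II is a projection onto a convex set that contains the true levels and tilts, so $\|\gamma(b)-\gamma_0\|\le C(\xi+h)$. Since $Q(\gamma)^{1/2}\le C\|\gamma-\gamma_0\|$ on $\Gamma$, we obtain
$$\hat Q(\hat\gamma_h)^{1/2}\le\hat Q(\gamma(b))^{1/2}\le C(\xi+h).$$
The risk bound follows from (1).

For the running time, take a cubic grid of spacing $h/\sqrt m$ in orthonormal coordinates, and keep the points within $r+h/2$ of the origin. They form an $h$-net, and comparison of volumes shows that there are at most $(C/h)^m$ of them. Each requires $M$ bisections of monotone functions and one convex quadratic program. Performing the numerical steps to accuracy $h$ changes only the constant in the risk bound. ∎

### 7.3 Rigid Systems of Linear Equations

A *system* is a list of Boolean tests on a sign vector $\sigma\in\{-1,1\}^n$, with positive rational weights $\nu_i$ that sum to one. Test $i$ reads the coordinates in a set $J_i$. Coordinates read by no test are discarded. Denote
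$$\mathrm{rej}(\sigma)=\sum_i\nu_i\mathbf 1\{\sigma\text{ fails test }i\},\qquad \mathrm{dis}(\sigma,\sigma')=\sum_i\nu_i\mathbf 1\{\sigma_j\ne\sigma_j'\text{ for some }j\in J_i\}.$$
Let $\eta\in(0,1]$. A system is *$\eta$-rigid with solution $\sigma^*$* if $\mathrm{rej}(\sigma^*)=0$ and $\mathrm{rej}(\sigma)\ge\eta\,\mathrm{dis}(\sigma,\sigma^*)$ for all $\sigma$. It is *$\eta$-infeasible* if $\mathrm{rej}(\sigma)\ge\eta$ for all $\sigma$.

In (R2), each of the $n$ bits is read by a fraction at most $L_0/n$ of the tests, so $\mathrm{dis}$ is at most $L_0$ times the relative Hamming distance. Thus, for an absolute constant $\eta_0$, (R2) turns uniquely satisfiable formulas into $\eta_0$-rigid systems and unsatisfiable formulas into $\eta_0$-infeasible systems.

A system is *linear of width $L$* if:

- $1\in J_i$ and $|J_i|\le L$ for every $i$;
- test $i$ is a conjunction of between one and $L$ equations $v^\top\sigma=1$, where $v$ is an integer vector supported in $J_i$ with $\|v\|_1\le5$;
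- across the whole system, the vectors $v$ are distinct, each has at least two nonzero entries, and there are at most $n$ of them.

**Lemma 2.** *Let $S^+$ and $S^-$ be systems with $\ell$ tests in total, each reading at most $L_0$ signs. One can construct in polynomial time a linear system of width $L=L(L_0)$ on $n$ signs, with $\ell\le n\le L\ell$, such that:*

*(a) if $S^s$ is $\eta$-rigid and $S^{-s}$ is $\eta$-infeasible, where $s=\pm1$, the new system is $\eta/3$-rigid and its solution has $\sigma^*_1=s$;*

*(b) if both systems are $\eta$-infeasible, the new system is $\eta/2$-infeasible.*

*Proof.* Place the two systems on disjoint variables, halve all weights, and add a selector $\sigma_1$. Replace each test of $S^\pm$ by the following test: if $\sigma_1=\pm1$, the original test must pass; otherwise, every sign read by the original test must equal $+1$.

If the selector chooses an $\eta$-infeasible system, then $\mathrm{rej}\ge\eta/2$. In case (a), let $\sigma^*$ consist of the selector $s$, the solution of $S^s$, and $+1$ on the variables of $S^{-s}$. If $\sigma_1=s$, a test from $S^{-s}$ fails exactly when it reads a disagreement with $\sigma^*$. Rigidity of $S^s$ then gives $\mathrm{rej}(\sigma)\ge\eta\,\mathrm{dis}(\sigma,\sigma^*)$. The intermediate system is therefore $\eta/2$-rigid in case (a) and $\eta/2$-infeasible in case (b).

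Now write each test as a circuit of bounded size with AND gates and negations, where $+1$ means true and negation is a change of sign. For a gate with inputs $s_1,s_2$, introduce new signs $g,g'$ and the equation
$$s_1+s_2-2g-g'=1.$$
For each pair of inputs this has exactly one solution, and in it $g$ is the AND of the inputs. For the output $o$ of the circuit, introduce a new sign $g''$ and the equation $2o-g''=1$. This holds exactly when $o=g''=1$.

Replace the test by the conjunction of its equations, and let it read its old and new signs. Every equation has an entry $\pm2$ and a further variable that occurs in no other equation. The result is thus a linear system of bounded width and of the stated size.

A new test passes exactly when the old test passes and its new signs take the values determined by the old signs. With primes denoting the new system, it follows that $\mathrm{rej}\le\mathrm{rej}'$, which proves (b). In case (a), extend $\sigma^*$ by these values. Then
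$$\mathrm{dis}'\le\mathrm{dis}+\mathrm{rej}'\le(2/\eta+1)\,\mathrm{rej}'\le(3/\eta)\,\mathrm{rej}'.\qquad∎$$

### 7.4 From Linear Systems to Missing Data

In this subsection, constants may depend on $F,w,\varepsilon$ and $L$, but not on the system or on $\eta$.

**Lemma 3.** *Suppose that $H$ is not affine. Fix $w\in(0,1]$, $\varepsilon\in(0,w\Delta)$ and $L$. There are constants $c_0>0$ and $\Delta'$, with $|\Delta'|>w\Delta-\varepsilon$, and a polynomial-time construction with the following properties. It assigns to each linear system of width $L$ on $n$ signs a design with $m=d=n+2$ and $K\le10d$, and a law of the observed data. The covariate vectors have integer entries and bounded $\ell_1$ norm, and the probabilities $q_y(k,z)$ come from a fixed finite list of polynomial-time computable constants. Moreover:*

*(a) if the system is $\eta$-rigid with solution $\sigma^*$, the law comes from a model in $\mathcal P_2(c_0\sqrt\eta,w)$ with $\theta_0=\frac12+\sigma_1^*\Delta'$;*

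*(b) if the system is $\eta$-infeasible, then $\min_\Gamma Q\ge c_0^2\eta$.*

*For $w=1$, a variant of the construction satisfies (a) with $\mathcal P_3(c_0\sqrt\eta)$ in place of $\mathcal P_2(c_0\sqrt\eta,w)$.*

*Proof.* **Step 1: constants.** Write $I=[u_\circ-r,u_\circ+r]$ and
$$S(u,\tau)=H(u+\tau)+H(u-\tau),\qquad D(u,\tau)=\frac{H(u+\tau)-H(u-\tau)}{2S(u,\tau)}.$$
Then $|D(u_\circ,r)|=\Delta$. Since $H$ is not affine, there are rational numbers $u_*$ and $t>0$ such that $[u_*-2t,u_*+2t]$ lies in the interior of $I$ and $H''$ does not vanish on it. Put $\Lambda=\lceil r/t\rceil-1$. Then $r-t\le\Lambda t<r$ and $r/\Lambda\le2t$.

Choose positive rationals $\kappa,\omega$ with $\omega+5\kappa\le w$. Taking $t$ and $\kappa$ small and $\omega$ close to $w$, we can ensure that
$$(1-\kappa/2)\,\omega\,|D(u_\circ,\Lambda t)|>w\Delta-\varepsilon.\tag{3}$$

**Step 2: the observed law.** We use two types of strata. A stratum *pinned at $(u,\tau)$* has
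$$q_1=\mu_zF(u+\tau),\qquad q_0=(1-\mu_z)F(u-\tau),\qquad \mu_0=\tfrac14,\quad\mu_1=\tfrac34.$$
A stratum *ambiguous at $(u,\tau)$* has $q_0=q_1=1/S(u,\tau)$ for both values of $z$. In both cases $q_{1/2}=0$ and $q_0+q_1\le\bar c$, and the remaining probability is that of nonresponse.

Let $e_\circ,e_*,e_1,\dots,e_n$ be the standard basis of $\mathbb R^d$. Put $\lambda_j=\sum_{i:j\in J_i}\nu_i$ and $\bar\lambda=\sum_j\lambda_j$, so that $\lambda_1=1$ and $1\le\bar\lambda\le L$. Let $\ell_i$ be the number of equations in test $i$. The strata are as follows.

| Covariate vector | Type | Probability |
|---|---|---|
| $e_\circ$ | pinned at $(u_\circ,0)$ | $1-4\kappa-\omega\ \ (\ge\kappa)$ |
| $e_*$ | pinned at $(u_*,0)$ | $\kappa$ |
| $e_*+v$, for each equation $v$ of test $i$ | pinned at $(u_*,t)$ | $\kappa\nu_i/\ell_i$ |
| $e_*\pm e_j$, $1\le j\le n$ | ambiguous at $(u_*,t)$ | $\kappa\lambda_j/(2\bar\lambda)$ each |
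| $e_\circ\pm\Lambda e_j$, $1\le j\le n$ | ambiguous at $(u_\circ,\Lambda t)$ | $\kappa\lambda_j/(2\bar\lambda)$ each, plus $\omega$ on $e_\circ+\Lambda e_1$ |

The probabilities sum to one. The vectors are distinct and span $\mathbb R^d$, and $M\le2+5n\le5d$. The construction does not use a solution of the system.

**Step 3: correct specification.** Suppose that $\sigma^*$ passes all tests. Define $\gamma_0$ by
$$a_\circ=u_\circ,\quad a_*=u_*,\quad b_\circ=b_*=0,\quad a_j=0,\quad b_j=t\sigma_j^*\quad(1\le j\le n).$$
A stratum pinned at $(u,\tau)$ then has level $u$ and tilt $\tau$; for $e_*+v$ this uses $v^\top\sigma^*=1$. A stratum ambiguous at $(u,\tau)$ has level $u$ and tilt $s\tau$ for some sign $s$. All indices are interior to $I$, so $\gamma_0$ is interior to $\Gamma$.

Set $\mathbb P(Y=1\mid X)=\mu_z$ in pinned strata, and
$$\mathbb P(Y=1\mid X)=\frac{H(u+s\tau)}{S(u,\tau)}=\frac12+sD(u,\tau)$$
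in ambiguous strata. With response probability $\pi(\cdot\,;\gamma_0)$, this model generates exactly the law of Step 2.

In pinned strata, the instrument shifts the mean by $1/2$. The other strata have total probability $2\kappa+\omega\le w$. Pinned strata have mean $1/2$. The two members of each $\pm$ pair have opposite tilts, so their deviations from $1/2$ cancel except for the extra mass $\omega$. Therefore
$$\theta_0=\tfrac12+\sigma_1^*\Delta',\qquad\Delta'=\omega D(u_\circ,\Lambda t),$$
and $|\Delta'|>w\Delta-\varepsilon$ by (3).

**Step 4: small moments force the tilts close to signs.** This step and the next use only the observed law. Fix any $\gamma=(a,b)\in\Gamma$. Write $R(x_k)=\frac12\sum_z\rho_{kz}(\gamma)^2$ and $Q=Q(\gamma)=\sum_kp_kR(x_k)$.

In a stratum $x$ pinned at $(u,\tau)$, the residual in cell $z$ is $(1-\mu_z)d_0+\mu_zd_1$, where
$$d_y=1-\frac{H(a^\top x+(2y-1)b^\top x)}{H(u+(2y-1)\tau)}.$$
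The matrix with rows $(\frac34,\frac14)$ and $(\frac14,\frac34)$ has smallest singular value $\frac12$, and $|H'|$ is bounded below on $I$. Hence
$$(a^\top x-u)^2+(b^\top x-\tau)^2\le CR(x).\tag{4}$$
Applying (4) to $e_\circ$ and $e_*$ gives
$$\zeta_0^2:=(a_\circ-u_\circ)^2+b_\circ^2+(a_*-u_*)^2+b_*^2\le CQ.\tag{5}$$

Membership of $\Gamma$ means that $|a^\top x-u_\circ|+|b^\top x|\le r$ in every stratum. Adding these inequalities for $x=e_\circ\pm\Lambda e_j$ and using the triangle inequality gives
$$|a_j|+|b_j|\le r/\Lambda\le2t.\tag{6}$$
In particular, all four points $u_*\pm a_j\pm b_j$ lie in $[u_*-2t,u_*+2t]$.

Put $E_j=R(e_*+e_j)^{1/2}+R(e_*-e_j)^{1/2}+\zeta_0$. The residual in stratum $e_*\pm e_j$ is
$$1-S(a_*\pm a_j,\,b_*\pm b_j)/S(u_*,t).$$
Since $H$ is Lipschitz on $I$ and $S$ is even in its second argument,
$$|S(u_*\pm a_j,b_j)-S(u_*,t)|\le CE_j\quad\text{for both signs}.\tag{7}$$
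Because $H'$ has constant sign,
$$|S(u_*+a_j,b_j)-S(u_*-a_j,b_j)|\ge4|a_j|\min_I|H'|.$$
Thus $|a_j|\le CE_j$, and (7) then gives $|S(u_*,b_j)-S(u_*,t)|\le CE_j$.

For $0<\tau\le2t$, the derivative $\partial_\tau S(u_*,\tau)=H'(u_*+\tau)-H'(u_*-\tau)$ has constant sign and absolute value at least $2c\tau$. Here $c>0$ is the minimum of $|H''|$ on $[u_*-2t,u_*+2t]$. By (6),
$$|S(u_*,b_j)-S(u_*,t)|\ge c\,|b_j^2-t^2|\ge ct\,\big||b_j|-t\big|.$$
Let $\sigma_j$ be the sign of $b_j$, with either choice if $b_j=0$. We have shown that
$$\zeta_j^2:=a_j^2+(b_j-t\sigma_j)^2\le CE_j^2.$$
Each stratum $e_*\pm e_j$ has probability at least $\kappa\lambda_j/(2L)$, and $\bar\lambda\le L$. Together with (5), this yields
$$\sum_{j=1}^n\lambda_j\zeta_j^2\le CQ.\tag{8}$$

**Step 5: the signs pass most tests.** If $\sigma$ fails test $i$, some equation $v$ of that test has $|v^\top\sigma-1|\ge1$. By (4),
$$t\le|b^\top(e_*+v)-t|+|b_*|+\sum_j|v_j|\,|b_j-t\sigma_j|\le C\Big\{R(e_*+v)+\zeta_0^2+\sum_{j\in J_i}\zeta_j^2\Big\}^{1/2}.$$
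Square this inequality, multiply by $\nu_i$, and sum over the failed tests. The stratum $e_*+v$ has probability at least $\kappa\nu_i/L$, so (5) and (8) give
$$\mathrm{rej}(\sigma)\le CQ.\tag{9}$$
This proves (b).

**Step 6: strong identification.** Suppose that the system is $\eta$-rigid. By (9),
$$\sum_j\lambda_j\mathbf 1\{\sigma_j\ne\sigma_j^*\}\le L\,\mathrm{dis}(\sigma,\sigma^*)\le CQ/\eta.$$
Also, $a_j^2+(b_j-t\sigma_j^*)^2\le2\zeta_j^2+8t^2\mathbf 1\{\sigma_j\ne\sigma_j^*\}$.

The covariate vectors have bounded Euclidean norm. For $1\le j\le n$, those with a nonzero $e_j$ coordinate have total probability at most $3\kappa\lambda_j+\omega\mathbf 1\{j=1\}\le\lambda_j$. Applying the Cauchy–Schwarz inequality on the support of each vector gives
$$\|\gamma-\gamma_0\|^2\le C\Big[\zeta_0^2+\sum_{j=1}^n\lambda_j\big\{a_j^2+(b_j-t\sigma_j^*)^2\big\}\Big]\le CQ/\eta.$$
This is Assumption 2.2 with $\delta=c_0\sqrt\eta$, where we take $c_0\le1/2$. Together with Step 3, it proves (a).

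**Step 7: three outcome values.** In every stratum ambiguous at $(u,\tau)$, and for $z=1$ only, multiply $q_0$ and $q_1$ by $1-\kappa$ and set $q_{1/2}=\kappa F(u)$. The true level in such a stratum is $u$. The new law is therefore generated by the same $\gamma_0$, with $Y$ replaced by $1/2$ with probability $\kappa$ in these cells.

The cells with $z=0$ are unchanged, and the two cells of an ambiguous stratum previously had equal residuals. Hence the new $Q$ is at least half the old one. The instrument now shifts the mean in every ambiguous stratum by $\kappa|D(u,\tau)|$, which is one of two positive constants. The mean becomes
$$\theta_0=\tfrac12+\sigma_1^*(1-\kappa/2)\,\omega D(u_\circ,\Lambda t).$$
The final claim follows from (3), after decreasing $c_0$. ∎

### 7.5 Proofs of the Lower Bounds

The laws in Lemma 3 can be simulated efficiently. If an algorithm draws at most $N$ observations, computing the cell probabilities to $O(\log(KN))$ digits keeps the total variation error of the entire sample below $1/15$. A success probability of $2/3$ thus remains at least $3/5$, and can be amplified by majority vote. Every algorithm below is stopped at its time bound, including on laws outside its class.

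**Proof of Theorem 3.** Take $L$ from Lemma 2, $c_0$ from Lemma 3, and $\delta=c_0\sqrt{\eta_0/3}$. Suppose that a polynomial-time estimator $\hat\theta$ has accuracy $w\Delta-\varepsilon$ on the models of $\mathcal P_2(\delta,w)$ produced by Lemma 3.

Let $\varphi$ be uniquely satisfiable, and fix one of its variables. Form $\varphi^+$ and $\varphi^-$ by adding the clause that this variable is true, respectively false. One of these formulas is uniquely satisfiable and the other is unsatisfiable. Apply (R2) to both, then Lemma 2, and then Lemma 3. We obtain a model in $\mathcal P_2(\delta,w)$ with $\theta_0=\frac12+s\Delta'$, where $s$ is the value of the variable in the satisfying assignment.

Since $|\Delta'|>w\Delta-\varepsilon$, the sign of $(\hat\theta-\frac12)\Delta'$ equals $s$ with probability at least $3/5$ on simulated data. Amplifying, and repeating for every variable, recovers the assignment in polynomial time with probability at least $2/3$.

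Given an arbitrary formula, apply (R1), run this procedure, and accept only if the output satisfies the transformed formula. Unsatisfiable formulas are never accepted. Satisfiable formulas are accepted with inverse polynomial probability, which repetition raises to $1/2$. Thus $\mathrm{NP}=\mathrm{RP}$, a contradiction. This proves (i). The three-valued variant of Lemma 3 proves (ii) in the same way, and we take the smaller of the two values of $\delta$. ∎

**Proof of Theorem 4.** Given a formula, apply (R1) and (R2) to obtain $S^+$. Let $S^-$ consist of one test that always fails. Apply Lemmas 2 and 3 with $\varepsilon=w\Delta/2$, and put $\delta=c_0\sqrt{\eta_0/3}$.

An unsatisfiable formula always yields a law with $\min_\Gamma Q\ge\delta^2$. A satisfiable formula yields a model in $\mathcal P_2(\delta,w)$ with inverse polynomial probability. Amplify the supposed test until its error is exponentially small, and repeat the reduction polynomially many times. This decides satisfiability with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko 1982). ∎

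**Proof of Theorem 6.** Apply Lemmas 2 and 3 with $L_0=3$, and put $c=c_0/\sqrt3$. Suppose that an estimator as in the theorem exists. Let $\varphi$ be a uniquely satisfiable 3-CNF formula in $n_0$ variables, and fix $s>0$. At least one formula $\psi$ produced by (R3) is uniquely satisfiable, with the same solution.

For each variable, form $\psi^\pm$ as in the proof of Theorem 3. Each has $\ell_0\le C_sn_0+1$ clauses. Regard the clauses as equally weighted tests. One system is then $(1/\ell_0)$-rigid and the other is $(1/\ell_0)$-infeasible. Lemmas 2 and 3 give a model with $\ell_0\le d\le2L\ell_0+2$ and
$$\delta=c_0/\sqrt{3\ell_0}\ge c/\sqrt d.$$
The estimator therefore recovers the solution of $\psi$ in time $2^{o(n_0)}$.

Run this procedure on every formula produced by (R3), and accept only after checking a satisfying assignment. This decides formulas with at most one satisfying assignment in randomized time $2^{sn_0+o(n_0)}$. Since $s$ is arbitrary, (R4) contradicts the randomized exponential time hypothesis. ∎

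## References

Ai, C., Linton, O. and Zhang, Z. (2018). A simple and efficient estimation method for models with nonignorable missing data. arXiv:1801.04202.

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100.

Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences* 74.

Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. *Journal of Econometrics* 132.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87.

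D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Friggstad, Z., Khodamoradi, K. and Salavatipour, M. R. (2019). Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. *Proceedings of SODA*. arXiv:1807.05443.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Ko, K.-I. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters* 14.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources* 24.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111.

Morikawa, K. and Kim, J. K. (2016). Semiparametric optimal estimation with nonignorable nonresponse data. arXiv:1612.09207.

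Paradise, O. (2021). Smooth and strong PCPs. *Computational Complexity* 30. Also ITCS 2020 and ECCC TR19-023.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24.

Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. *Proceedings of ICML*.

Zhu, Y. (2018). Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.
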